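# Guaranteeing an Equilibrium in Mobile Data Offloading: The Payment Overhead of Concave Sharing Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the offloading market of Wang, Lau, Chen and Schober, each data flow posts a non-refundable payment, which $R$ access points (APs) share in proportion to the traffic they carry. Those authors left open the case of APs with different costs and capacities, and the design of other sharing rules. In this paper, we bound what such rules can achieve for $R\ge4$. We allow every rule whose rewards are concave in an AP's own traffic, continuous away from zero traffic, and no less steep when the payment rises. For shares that do not depend on the payment, we prove under a nondegeneracy condition that some two-flow market has no pure Stackelberg equilibrium. For general rules, we prove that an equilibrium in every market is expensive. To match the service of proportional sharing in all single-flow markets with costs in $[1,K]$, $K\ge3$, the payment must be multiplied by at least $\frac{R-1}{4}(\ln K-3\ln R-10\ln\ln K-8)$. Finally, we construct a rule that always has an equilibrium and needs only the factor $\frac R4(\ln K+\frac52)$.

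## I. Introduction

### A. Background

Mobile data offloading moves cellular traffic to third-party WiFi APs, whose owners must be paid. Wang, Lau, Chen and Schober [1] proposed a market for this purpose that needs no broker and no cost reports. Each flow announces a payment, each AP divides its capacity among the flows, and each payment is shared in proportion to the traffic carried. Their equilibrium analysis covers APs without capacity limits, and capacity-limited APs that are identical. In their experiments, the equilibrium is close to the social optimum.

### B. Motivation

Real APs are capacity-limited and differ from one another. Accordingly, [1] ends with two research directions. One is the asymmetric market, for which its authors expect a unique equilibrium. The other is to find sharing rules that make APs participate more actively.

The natural goal is a rule that motivates APs about as well as proportional sharing and leaves the flows with an equilibrium in every market. We show that a broad class of rules contains no such rule, and we quantify the loss.

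The obstacle is that cheap APs with little capacity absorb a small payment, so a flow reaches an expensive AP only by paying a large one. Such a flow can be drawn into a price war that has no equilibrium. To prevent this, a rule must reserve part of every payment for each AP and for each order of magnitude of that AP's unknown cost. These reserves account for a factor of order $R\ln K$.

### C. Contributions

The results concern pure equilibria of the two-stage game and rules satisfying conditions (R1)–(R4) of Section II. The impossibility results assume $R\ge4$.

- We prove that every nondegenerate rule with payment-independent shares has a two-flow market without an equilibrium (Theorem 1). This includes proportional sharing and all its concave ratio-form variants.
- We prove that a rule with an equilibrium in every market has payment overhead at least $\frac{R-1}{4}(\ln K-3\ln R-10\ln\ln K-8)$, relative to proportional sharing on single-flow markets with costs in $[1,K]$ (Theorem 2).
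- We construct such a rule with overhead $\frac R4(\ln K+\frac52)$ (Theorem 3). The optimal overhead is therefore $(\frac14+o(1))R\ln K$ as $R\to\infty$ and $\ln K/\ln R\to\infty$.
- We obtain a similar separation against a planner who pays only true costs. For $K\ge R^4$ and $K$ sufficiently large, the best approximation ratio is $\Theta(R\ln K)$ if an equilibrium must always exist, and $O(\ln K)$ otherwise (Theorems 2–4).

### D. Related Work

Three lines of work are close to ours.

The first studies particular markets and contests. The single-leader, uncapacitated form of the game in [1] appears in [2]. The APs play Tullock contests, whose equilibria for given prizes are studied in [3], [4]. In [5], competing designers choose the participants and biases of pairwise lottery contests, and a subgame perfect equilibrium may fail to exist. In [6], designers choose among contest formats, and each of the symmetric contestants enters one contest. Efficiency losses of double auctions for offloading are analyzed in [7].

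The second asks which sharing rules guarantee an equilibrium. In cost sharing games, the answer is the generalized weighted Shapley values [8], [9]. We take the question from these papers. Their equilibrium is among the agents who share, whereas ours is among the leaders who choose the amounts to be shared. Optimizing over all mechanisms with concave payoffs follows [10].

The third concerns a single buyer with a budget [11]–[13]. Our matching rule scales a fixed supply curve to the budget, as Anari, Goel and Nikzad do [12], and pays by Myerson's integral formula [14]. Its central piece is the standard equal-revenue curve $1/c$. The price war in our lower bound is in the spirit of Edgeworth [15]. We know of no earlier lower bound on the cost of guaranteeing an equilibrium among competing prize setters.

### E. Organization of Paper

Section II defines the market and the class of rules. Section III proves the impossibility results, and Section IV gives the matching rule. Section V works through an example, and Section VI concludes. The longer proofs are in the appendices.

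## II. Problem Formulation

### A. System Model

A *market* has a finite set $\mathcal F$ of flows and APs $1,\dots,R$. AP $i$ has capacity $B_i>0$ and unit cost $e_i^f>0$ for flow $f$. It chooses amounts $r_i^f\ge0$ with $\sum_f r_i^f\le B_i$, and it is *saturated* if equality holds. For a traffic vector $\mathbf r=(r_1,\dots,r_R)$, define the total traffic and the *service* by
$$X(\mathbf r)=\sum_i r_i,\qquad H(\mathbf r)=\sum_i\ln(1+r_i).$$
We write $X$ when the vector is clear.

### B. Pricing Framework

Flow $f$ pays $C^f\ge0$, and AP $i$ receives $\pi_i(C^f,\mathbf r^f)$ from it. The utilities are
$$U_f=u_f\big(H(\mathbf r^f)\big)-C^f,\qquad V_i=\sum_f\big[\pi_i(C^f,\mathbf r^f)-e_i^fr_i^f\big].$$
As in [1], $u_f$ is continuously differentiable, strictly increasing and concave, with $u_f(0)=0$.

**Definition 1.** A *sharing rule* is a family of functions $\pi_i:[0,\infty)\times[0,\infty)^R\to[0,\infty)$ such that:

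- **(R1)** $\sum_i\pi_i(C,\mathbf r)\le C$;
- **(R2)** $\pi_i$ is concave in $r_i$;
- **(R3)** for $x'>x$, the increment $\pi_i(C,x',\mathbf r_{-i})-\pi_i(C,x,\mathbf r_{-i})$ is nondecreasing in $C$;
- **(R4)** for each $C$, $\pi_i(C,\cdot)$ is continuous at every $\mathbf r\ne\mathbf 0$.

A rule does not observe costs or capacities. It need not be anonymous or differentiable, and it need not distribute the whole payment. Being concave and nonnegative, $\pi_i$ is nondecreasing in $r_i$. We denote its right and left derivatives in $r_i$ by $m_i^+$ and $m_i^-$. At $r_i=0$, $m_i^+$ may be infinite.

**Definition 2.** A rule has *fixed shares* if $\pi_i(C,\mathbf r)=C\phi_i(\mathbf r)$. Such a rule is *nondegenerate* if there are $T,\kappa>0$ such that $m_i^+(1,\mathbf r)\ge\kappa$ whenever $X\le T$ and $r_i\le2(X-r_i)$.

For example, let $v$ be continuous, concave and strictly increasing with $v(0)=0$. Put $\phi_i=v(r_i)/\sum_jv(r_j)$ and $\phi_i(\mathbf 0)=0$. Proportional sharing is the case $v(x)=x$. If $r_i\le2(X-r_i)$, then $\sum_{j\ne i}v(r_j)\ge v(X-r_i)\ge v(r_i)/2$. Differentiating shows that these *ratio-form* rules are nondegenerate, with $T=1$ and $\kappa=v'_+(1)/(3Rv(1))$.

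### C. Stackelberg Game

*1) Followers' Game:* Given the payments $\mathbf C$, the APs play a pure Nash equilibrium (NE).

*2) Leaders' Game:* A *Stackelberg Nash equilibrium* (SNE) is a payment vector together with a followers' NE, such that after each unilateral change of payment, some followers' NE gives the deviating flow no higher utility.

This definition permits any selection among followers' equilibria, which makes nonexistence results stronger.

**Definition 3.** A rule is *stable* if every market has an SNE under it.

### D. Performance Measures

Fix $K\ge3$. A *test market* has one flow, costs $e_i\in[1,K]$, and capacities $B_i\ge0$, at least two of them positive. A zero capacity represents an AP that is switched off.

Under proportional sharing, a test market has a unique NE $\mathbf r^P(C)$ for each $C>0$ (cf. [3]). Indeed, every NE has at least two active APs, and the optimality conditions read
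$$\frac{r_i}{X}=\min\Big\{\frac{B_i}{X},\Big(1-\frac{e_iX}{C}\Big)_+\Big\}.\tag{1}$$
The sum of the right-hand sides is continuous in $X$, exceeds $1$ near $X=0$, and decreases strictly until it reaches $0$. Hence it equals $1$ exactly once.

We also use the benchmark of a planner who pays only true costs:
$$\mathrm{OPT}(C)=\max\Big\{H(\mathbf r):0\le r_i\le B_i,\ \sum_ie_ir_i\le C\Big\}.$$

**Definition 4.** Let $\beta\ge1$. A rule has *overhead $\beta$* if, in every test market and for every $C>0$, every NE at payment $\beta C$ has service at least $H(\mathbf r^P(C))$. It is a *$\beta$-approximation* if, in every test market and for every $C>0$, every NE at payment $C$ has service at least $\mathrm{OPT}(C)/\beta$.

A rule may be designed for the given $R$ and $K$. Stability refers to all positive costs, while performance is measured only on $[1,K]$.

## III. Stackelberg Game Equilibrium Analysis for Arbitrary Rules

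In this section, we first turn a performance guarantee into a lower bound on marginal rewards. We then show that stability carries this bound from large payments down to small ones, where it conflicts with (R1).

### A. Followers' Game

Write $m_i^{\pm,f}=m_i^\pm(C^f,\mathbf r^f)$.

**Lemma 1.** *In every followers' NE:*

- *(a) if $r_i^f>0$, then $e_i^f\le m_i^{-,f}\le C^f/r_i^f$;*
- *(b) if $m_i^{+,f}>e_i^f$, then AP $i$ is saturated;*
- *(c) if $g\ne f$ and $r_i^g>0$, then $m_i^{+,f}-e_i^f\le m_i^{-,g}-e_i^g$.*

*Proof.* The upper bound in (a) follows from concavity and $0\le\pi_i\le C^f$. The other statements say that AP $i$ cannot gain by reducing $r_i^f$, by increasing it, or by moving traffic from $g$ to $f$. ∎

Call $\mathbf r$ *voluntary at $C$* if $m_j^-(C,\mathbf r)\ge1$ whenever $r_j>0$. If all costs are at least $1$, then every traffic vector in a followers' NE is voluntary.

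**Definition 5.** Let $\gamma,T>0$. A rule is *$(\gamma,K)$-responsive at scale $T$* if the following holds for every $c\in[1,K]$, every $C\ge\gamma cT$, and every $\mathbf r$ voluntary at $C$ with $X\le T$. At most one AP has $m_i^+(C,\mathbf r)\le c$, and such an AP satisfies $r_i\ge2(X-r_i)$.

**Lemma 2.** *Suppose that a rule has overhead $\beta$ or is a $\beta$-approximation, and let $\alpha>\beta$. There is $X_0>0$ such that, if $\mathbf r$ is voluntary at $C>0$, $X\le X_0$, and $m_i^+(C,\mathbf r)\le c$ with $c\in[1,K]$, then*
$$C(X-r_i)\le\alpha(c+1)X^2.\tag{2}$$
*Moreover, the rule is $(6\alpha,K)$-responsive at every scale $T\le X_0$.*

*Proof.* See Appendix A. ∎

### B. Leaders' Game

Let $R\ge4$ and $b>0$, and put $S=(R-2)b$. Let $\mathbf b=(b,\dots,b,0)$ be the traffic of APs $2,\dots,R$, and define
$$\mu(C,t)=m_1^-\big(C,(t,\mathbf b)\big),\qquad t>0.$$
The next lemma is the main tool. If a payment makes AP 1 willing to carry some amount, then about a $\theta$ fraction of that payment must make it nearly as willing to carry a $\theta$ fraction of that amount.

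**Lemma 3.** *Let $0<\theta\le\delta\le1/8$ and $0<B\le S\le\delta$. Suppose that every two-flow market has an SNE, and that the rule is $(\gamma,K)$-responsive at scales $3S$ and $3B$. Given $p,q>0$, put $p'=p-3\gamma/\delta$ and $q'=q/(1-4\delta)$, and assume*
$$p'\ge1,\qquad3\gamma S\le\delta\theta Bp',\qquad q'\le\theta K.\tag{3}$$
*If $\mu(qB,B)\ge p$, then $\mu(q'\theta B,\theta B)\ge p'$.*

*Proof.* See Appendix B. ∎

The proof sets up a price war over AP 1. An incumbent flow needs most of this AP and outbids any large payment by an entrant. If the conclusion fails, a small payment buys the entrant so little that the incumbent lowers its own payment. A large payment then becomes profitable for the entrant. The argument applies whichever NE the followers play.

**Theorem 1.** *Let $R\ge4$. For every nondegenerate rule with fixed shares, some two-flow market has no SNE.*

*Proof.* Suppose otherwise. Take $\delta=1/8$, $B=S=\min\{T/3,1/8\}$ and $\gamma=1/(\kappa S)$. If $C\ge3\gamma cS$, $X\le3S$ and $r_i\le2(X-r_i)$, then $m_i^+\ge C\kappa>c$. At most one AP has $r_i>2(X-r_i)$, so the rule is $(\gamma,K)$-responsive at scale $3S$ for every $K$.

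We have $\mu(C,t)=C\mu(1,t)$, and nondegeneracy gives $\mu(1,S)\ge\kappa$. Fix $\theta\in(0,1/8]$, and take $p=q\kappa S$ and $K=2q/\theta$. Condition (3) holds for all large $q$, so Lemma 3 gives
$$2q\theta S\,\mu(1,\theta S)\ge q\kappa S-24\gamma.$$
Letting $q\to\infty$ yields $\mu(1,t)\ge\kappa S/(2t)$ for all $t\in(0,S/8]$. This is not integrable at $0$, which contradicts $0\le\phi_1\le1$. ∎

When shares may depend on the payment, the same integral is taken over a finite range and gives a quantitative bound.

**Theorem 2.** *Let $R\ge4$ and $K\ge3$. If a stable rule has overhead $\beta$, or is a $\beta$-approximation, then*
$$\beta\ge\frac{R-1}{4}\big(\ln K-3\ln R-10\ln\ln K-8\big).\tag{4}$$

*Proof.* See Appendix C. ∎

The bound is asymptotic in nature. We have not optimized its lower-order terms, and for $R=4$ it is informative only when $\ln K$ exceeds about $53$.

## IV. Stackelberg Game Equilibrium Analysis for a Matching Rule

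In this section, we construct a stable rule whose overhead nearly meets (4). Define
$$y(c)=\begin{cases}2-c,&0\le c\le1,\\ 1/c,&1\le c\le K,\\ K^{-1}\exp(1-c/K),&c\ge K,\end{cases}\qquad\Lambda=\int_0^\infty y(c)\,dc=\ln K+\frac52.$$
The function $y$ is positive and strictly decreasing. Both $y$ and $1/y$ are continuously differentiable and convex on each piece, so both are convex. The *reserve rule* is
$$\pi_i(C,\mathbf r)=\int_0^\infty\min\Big\{r_i,\ \frac{C}{R\Lambda}\,y(s)\Big\}\,ds.\tag{5}$$
It satisfies $\pi_i\le C/R$, and it is concave in $r_i$ and jointly continuous. It satisfies (R3) because the minimum of two variables has increasing differences.

To distribute the whole payment, one may divide each remainder $C/R-\pi_i$ equally among the APs other than $i$. This preserves (R1)–(R4) and changes no best response.

### A. Followers' Game

Put $z^f=C^f/(R\Lambda)$.

**Lemma 4.** *Under the reserve rule, the followers' NE is unique and continuous in $\mathbf C$. It is given by $r_i^f=z^fy(e_i^f+\lambda_i)$, where $\lambda_i$ is the least $\lambda\ge0$ with $\sum_fz^fy(e_i^f+\lambda)\le B_i$.*

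*Proof.* The utility of AP $i$ does not depend on the other APs. The right derivative of (5) is the length of $\{s:z^fy(s)>r_i\}$. Thus, for $c>0$, the unique maximizer of $\pi_i-cr_i$ is $z^fy(c)$.

The stated strategy therefore uniquely maximizes $V_i-\lambda_i\sum_fr_i^f$. It is feasible, and it saturates the AP if $\lambda_i>0$. Hence it is the unique optimum. The unique maximizer of a jointly continuous function over a fixed compact set is continuous in the parameters. ∎

**Lemma 5.** *For fixed $\mathbf C^{-f}$, each $r_i^f$ is concave in $C^f$.*

*Proof.* Let $D(\lambda)=\sum_{g\ne f}z^gy(e_i^g+\lambda)$. If $D\equiv0$, then $r_i^f=\min\{B_i,z^fy(e_i^f)\}$, which is concave.

Otherwise $D$ is positive, convex and strictly decreasing to $0$. For $x\in[0,B_i)$, let
$$\ell(x)=\min\{\lambda\ge0:D(\lambda)+x\le B_i\}.$$
This function is nondecreasing, and it is convex because its epigraph is convex.

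If $r_i^f=x$, then $x<B_i$. Either $\lambda_i=0$ and $D(0)+x\le B_i$, or $D(\lambda_i)+x=B_i$. In both cases $\lambda_i=\ell(x)$, so
$$z^f=x\cdot\frac{1}{y(e_i^f+\ell(x))}.$$
Both factors are nonnegative, nondecreasing and convex in $x$, so their product is convex. It is also strictly increasing. Its inverse, which gives $r_i^f$ as a function of $z^f$, is therefore concave. ∎

### B. Leaders' Game

**Theorem 3.** *For $R\ge2$ and $K\ge3$, the reserve rule is stable, has overhead $\frac R4(\ln K+\frac52)$, and is an $R(\ln K+\frac52)$-approximation.*

*Proof.* By Lemmas 4 and 5, $U_f$ is continuous in $\mathbf C$ and concave in $C^f$. A payment above $u_f(\sum_i\ln(1+B_i))$ is worse than paying nothing, so payments may be restricted to compact intervals. A game with compact convex strategy sets and continuous payoffs, each concave in the player's own strategy, has a pure NE [16, Theorem 1]. This proves stability.

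In a test market, payment $C$ yields $r_i=\min\{B_i,C/(R\Lambda e_i)\}$. By (1),
$$r_i^P(C)\le\min\Big\{B_i,\ \max_{X\ge0}X\Big(1-\frac{e_iX}{C}\Big)\Big\}=\min\Big\{B_i,\frac{C}{4e_i}\Big\}.$$
Hence payment $R\Lambda C/4$ buys at least $r_i^P(C)$ from every AP.

Finally, the planner's solution satisfies $r_i^*\le\min\{B_i,C/e_i\}\le R\Lambda r_i$. Concavity of $H$ gives $H(\mathbf r)\ge\mathrm{OPT}(C)/(R\Lambda)$. ∎

Proportional sharing has overhead $1$, so the overhead in (4) is entirely due to stability. For the planner's benchmark, stability is responsible for the factor $R$.

**Theorem 4.** *For $R\ge4$ and $K\ge3$, there is a sharing rule that has a followers' NE in every test market at every payment and is a $(6\ln(RK)+1)$-approximation.*

*Proof.* See Appendix D. ∎

## V. Numerical Example

We illustrate the constant $1/4$ using the closed forms above. Let $R=4$ and $K=100$, so the reserve rule has overhead $\beta=\Lambda\approx7.105$. AP 1 has cost $100$ and capacity $2$. APs 2 and 3 have cost $1$ and capacity $1$, and AP 4 is switched off.

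For $4\le C\le800$, APs 2 and 3 are saturated under proportional sharing, and AP 1 carries $(\sqrt{C/50}-2)_+$. Under the reserve rule at payment $\beta C$, APs 2 and 3 are again saturated, and AP 1 carries $C/400$.

| $C$ | $r_1$, proportional sharing at $C$ | $\beta C$ | $r_1$, reserve rule at $\beta C$ |
|---|---|---|---|
| 200 | 0 | 1421 | 0.5 |
| 450 | 1 | 3197 | 1.125 |
| 800 | 2 | 5684 | 2 |

Under proportional sharing, raising the payment from $4$ to $200$ buys nothing. The reserve rule removes this plateau by following the tangent from the origin to the proportional supply curve. The curves touch where AP 1 carries half of the traffic, and there its cost is exactly $C/4$.

## VI. Conclusions

We have studied how far the market of [1] can be extended to heterogeneous APs by changing its sharing rule. For $R\ge4$ and rules satisfying (R1)–(R4), nondegenerate fixed shares cannot guarantee a pure equilibrium. Payment-dependent shares can. For fixed $R$ and $K\to\infty$, their optimal overhead lies between $(\frac{R-1}{4}-o(1))\ln K$ and $(\frac R4+o(1))\ln K$.

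Several questions remain. One is to close the gap between $R-1$ and $R$ and to treat $R\le3$. Another is to obtain sharp bounds for moderate $K$, or when stability is required only for costs in $[1,K]$, since our price war uses larger costs. Mixed equilibria, non-concave rules and refunds of unspent payments also lie outside our analysis.

## Appendix A: Proof of Lemma 2

Choose $X_0>0$ such that, for all $X\in[0,X_0]$,
$$\beta(\exp X-1)^2\le\alpha X^2\qquad\text{and}\qquad\exp(\beta X)-1\le\alpha X.$$

Inequality (2) is trivial if $X=r_i$, so assume $X>r_i$. Build a test market as follows. Each AP $j\ne i$ has cost $1$ and capacity $r_j$. AP $i$ has cost $\max\{1,m_i^+(C,\mathbf r)\}\le c$ and capacity $C+\exp X$.

Since $\mathbf r$ is voluntary, each AP $j\ne i$ is at a best response. The cost of AP $i$ is at least $m_i^+$, and it is at most $m_i^-$ if $r_i>0$. By (R2), $\mathbf r$ is therefore an NE at payment $C$. Its service is at most $X$.

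*Case I: the rule is a $\beta$-approximation.* We have $\ln(1+C/c)\le\mathrm{OPT}(C)\le\beta X$. Thus $C\le\alpha cX$, which implies (2).

*Case II: the rule has overhead $\beta$.* Put $\mathbf s=\mathbf r^P(C/\beta)$ and $Y=X(\mathbf s)>0$. Then $\ln(1+Y)\le H(\mathbf s)\le X$, so $Y\le\exp X-1$. In particular, AP $i$ is not saturated in $\mathbf s$. By (1), every unsaturated AP $j$ satisfies
$$C(Y-s_j)\le\beta e_jY^2.\tag{6}$$
If all APs $j\ne i$ are saturated, then $Y-s_i=X-r_i$, and (6) for AP $i$ gives (2). Otherwise, add (6) for $i$ and for an unsaturated $j\ne i$. Since $s_i+s_j\le Y$, we obtain $C\le\beta(c+1)Y$. Multiplying by $X-r_i\le\exp X-1$ gives (2).

It remains to prove responsiveness. Let $X\le T\le X_0$ and $C\ge6\alpha cT$. If $X>0$ and $m_i^+\le c$, then (2) gives $X-r_i\le X/3$. This is equivalent to $r_i\ge2(X-r_i)$, and it holds for at most one AP.

If $X=0$, suppose that two APs have $m_i^+\le K$. Give both cost $K$ and capacity $1$, and switch off the others. Then $\mathbf 0$ is an NE, although both benchmarks are positive. This is a contradiction. ∎

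## Appendix B: Proof of Lemma 3

We first record two continuity facts. Let $\mathbf b_n\to\mathbf b$ and $t>0$.

- **(F1)** If $C_n\le C$, $t_n\ge t$ and $m_1^-(C_n,(t_n,\mathbf b_n))\ge a$ for infinitely many $n$, then $\mu(C,t)\ge a$.
- **(F2)** If $t_n\le\tau<t$, then $m_1^+(C,(t_n,\mathbf b_n))\ge\mu(C,t)-o(1)$.

For (F1), concavity shows that each chord of $\pi_1(C_n,\cdot,\mathbf b_n)$ over an interval $[\tau,t]$ has slope at least $a$. By (R3) we may replace $C_n$ by $C$, and by (R4) we may then replace $\mathbf b_n$ by $\mathbf b$. Now let $\tau\uparrow t$. For (F2), the right derivative is at least the chord slope over $[\tau,t]$. By (R4), this slope converges to the slope at $\mathbf b$, which is at least $\mu(C,t)$.

Suppose, for a contradiction, that
$$\mu(qB,B)\ge p\qquad\text{and}\qquad\mu(q'\theta B,\theta B)<p'.\tag{7}$$
Put $c_0=3\gamma S$ and $w=q/(1-3\delta)$. Concavity and (R1) give $p\le\mu(qB,B)\le q$. Hence $c_0\le\delta\theta Bq$ by (3). Since $w+\delta q<q'$, we get
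$$c_0\le qB,\qquad c_0+wB<q'B\le\theta KB,\qquad c_0+w\theta B<q'\theta B.\tag{8}$$

**The market.** For each large integer $n$, take an entrant $g$, an incumbent $f$, and the following APs.

| AP | Capacity | Cost for $g$ | Cost for $f$ |
|---|---|---|---|
| $1$ | $B$ | $p'$ | $1$ |
| $2,\dots,R-1$ | $b$ | $1$ | $n^3$ |
| $R$ | $B$ | $n^3$ | $1$ |

Let $h_g=(R-2)\ln(1+b)$ and $h_f=\ln(1+B)+\ln(1+(1-\theta)B)$. Set $u_g(h)=wh$ and
$$u_f(h)=\begin{cases}nh,&h\le h_f,\\ nh_f+n^{-1}\big(1-\exp(-n^2(h-h_f))\big),&h\ge h_f.\end{cases}$$
Both utilities are admissible, and $u_f(h)\le\min\{nh,\ nh_f+1/n\}$.

Take an SNE, and mark its quantities with hats. A flow can always obtain utility $0$ by paying nothing, so $\hat C^f$ and $\hat C^g$ are $O(n)$. We consider the SNE and four unilateral deviations to payments that do not depend on $n$. After each deviation we use the followers' NE provided by the definition of an SNE. All statements below are for large $n$.

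By Lemma 1(a), in each of these profiles the traffic carried at cost $n^3$ is $O(n^{-2})$. Consequently $X(\mathbf r^g)\le3S$, $X(\mathbf r^f)\le3B$, and
$$H(\mathbf r^g)\le h_g+r_1^g+o(1),\qquad H(\mathbf r^f)\le\ln(1+r_1^f)+\ln(1+B)+o(1).\tag{9}$$
All costs are at least $1$, so both traffic vectors are voluntary.

**Claim A.** *If $C^g\ge c_0$, then $\mathbf r^g_{-1}=\mathbf b+O(n^{-2})$.*

An unsaturated AP $j\in\{2,\dots,R-1\}$ has $m_j^{+,g}\le1$. By responsiveness at scale $3S$, there is at most one such AP. Since $R\ge4$, another AP $k$ of this group is then saturated, and $r_k^g=b-O(n^{-2})$. Responsiveness gives $r_j^g\ge2r_k^g>b$, which is impossible. So the whole group is saturated, and the claim follows.

**Claim B.** *If $C^f=3\gamma cB$ with $c\in\{1,K\}$, then $m_1^{+,f}>c$. If also $r_1^g\le\theta B$, then $u_f(H(\mathbf r^f))\ge nh_f-o(1)$.*

We use responsiveness at scale $3B$. If $m_1^{+,f}\le c$, then $m_R^{+,f}>c\ge1$. So AP $R$ is saturated and $r_R^f=B-O(n^{-2})$. But then $r_1^f\ge2r_R^f>B$, which is impossible. Thus $m_1^{+,f}>c$, and AP 1 is saturated.

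If $r_1^g\le\theta B$, it follows that $r_1^f\ge(1-\theta)B>B/2$. This rules out $r_R^f\ge2r_1^f$, so $m_R^{+,f}>c$ and AP $R$ is saturated. Hence $H(\mathbf r^f)\ge h_f-O(n^{-2})$, which proves the claim.

**Step 1: the entrant's payment is bounded.** By Claim A, deviating to $c_0$ gives $g$ at least $wh_g-c_0-o(1)$. Comparing with (9), we obtain
$$\hat C^g\le c_0+w\hat r_1^g+o(1).\tag{10}$$
In particular, $\hat C^g\le\theta KB$ by (8).

**Step 2: the incumbent holds most of AP 1.** Let $f$ deviate to $3\gamma KB$. If $r_1^g>\theta B$ afterwards, then Claim B and Lemma 1(a),(c) give
$$K-1<m_1^{+,f}-1\le m_1^{-,g}-p'\le\frac{\hat C^g}{\theta B}-1\le K-1,$$
which is impossible. So $r_1^g\le\theta B$, and Claim B gives $\hat U_f\ge nh_f-O(1)$.

Since $u_f(h)\le nh$, we have $H(\hat{\mathbf r}^f)\ge h_f-o(1)$. By (9), $\hat r_1^f\ge(1-\theta)B-o(1)$, and so $\hat r_1^g\le\theta B+o(1)$. Together with (8)–(10), this yields
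$$\hat C^g\le q'\theta B,\qquad\hat U_g\le w(h_g+\theta B)+o(1).\tag{11}$$

**Step 3: the incumbent pays little.** Let $f$ deviate to $3\gamma B$. We claim that $r_1^g\le\theta B$ afterwards.

If $\hat C^g<c_0$, then Lemma 1(a) and (3) give $r_1^g\le c_0/p'\le\theta B$. Suppose instead that $\hat C^g\ge c_0$ and $r_1^g>\theta B$ for infinitely many $n$. For these $n$ we have $m_1^{-,g}\ge p'$. Claim A, (11) and (F1) then give $\mu(q'\theta B,\theta B)\ge p'$, contrary to (7).

Claim B now gives $\hat U_f\ge nh_f-3\gamma B-o(1)$. Since $u_f\le nh_f+1/n$, we conclude that
$$\hat C^f\le3\gamma B+o(1).\tag{12}$$

**Step 4: the entrant gains by paying more.** Let $g$ deviate to $qB\ge c_0$, and suppose that $r_1^g<(1-\delta)B$ afterwards. Claim A, (F2) and (7) give $m_1^{+,g}\ge p-o(1)>p'$. So AP 1 is saturated and $r_1^f>\delta B$. By Lemma 1(a),(c) and (12),
$$\frac{3\gamma}{\delta}-o(1)\le m_1^{+,g}-p'\le\frac{\hat C^f}{\delta B}-1\le\frac{3\gamma}{\delta}-1+o(1),$$
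which is impossible. Hence $r_1^g\ge(1-\delta)B$.

From $\ln(1+x)\ge x-x^2/2$ and $B\le\delta$, we get $\ln(1+(1-\delta)B)\ge(1-\frac32\delta)B$. Since $qB=(1-3\delta)wB$, the deviation gives $g$ at least
$$w\Big(h_g+\frac32\delta B\Big)-o(1).$$
As $\theta\le\delta$, this exceeds the bound on $\hat U_g$ in (11), contradicting the definition of an SNE. ∎

## Appendix C: Proof of Theorem 2

Put $L=\ln K$, let $\alpha$ be the right-hand side of (4), and suppose that $\beta<\alpha$. Then $1<\alpha\le RL/4$ and $L>12$. Take $X_0$ from Lemma 2, and set
$$\gamma=6\alpha,\qquad\delta=L^{-2},\qquad S=\min\{X_0/3,\delta\},\qquad b=\frac{S}{R-2},\qquad C_0=144\alpha^2L^2S.$$
The hypotheses are unaffected by renumbering the APs. By (R1), we may number the first $R-1$ of them so that
$$\pi_1\big(C_0,(b,\mathbf b)\big)\le\frac{C_0}{R-1}.\tag{13}$$

**Step 1: AP 1 is willing to carry half of the traffic.** We show that
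$$\mu(qS,S)\ge\frac{q}{4\alpha}-2\qquad\text{for }18\alpha\le q\le K.\tag{14}$$
Let $p=q/(4\alpha)-2\in[1,K]$, and consider the following single-flow market. AP 1 has cost $p$ and capacity $S$. APs $2,\dots,R-1$ have cost $1$ and capacity $b$. AP $R$ has cost $n$ and capacity $S$.

Stability provides a followers' NE at payment $qS\ge3\gamma S$. As in Claim A, APs $2,\dots,R-1$ are saturated. Also $r_R\le qS/n$. If AP 1 were unsaturated, then $m_1^+\le p$, and (2) would give
$$qS^2\le\alpha(p+1)(2S+o(1))^2=(q-4\alpha)S^2+o(1).$$
This is false for large $n$. Hence $r_1=S$ and $m_1^-\ge p$, and (F1) proves (14).

**Step 2: scaling down to the payment $C_0$.** Let $q_{\min}=144\alpha^2RL^4$ and $q_{\max}=K/L^4$. Fix $q\in[q_{\min},q_{\max}]$ and put $t=C_0/q$. Then $t\le S/(RL^2)\le\min\{b,\delta S\}$ and $\ln(S/t)\le L$. Define
$$k=\Big\lfloor\frac{\ln(S/t)}{\ln(1/\delta)}\Big\rfloor\in[1,L],\qquad\theta=(t/S)^{1/k}\in[\delta^2,\delta].$$
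For $0\le j\le k$, put
$$t_j=\theta^jS,\qquad q_j=(1-4\delta)^{k-j}q,\qquad p_j=\frac{q_0}{4\alpha}-2-18\alpha L^2j.$$
We have $q_0\ge(1-4/L)q\ge18\alpha$, and $2+18\alpha L^2k\le20\alpha L^3\le q/(4\alpha L)$. Therefore
$$p_j\ge\Big(1-\frac5L\Big)\frac{q}{4\alpha}\ge\frac{q}{8\alpha}\ge1.$$

By (14), $\mu(q_0t_0,t_0)\ge p_0$. For $j=0,\dots,k-1$, apply Lemma 3 with $(B,p,q)=(t_j,p_j,q_j)$, for which $p'=p_{j+1}$ and $q'=q_{j+1}$. Responsiveness holds by Lemma 2. The remaining conditions in (3) hold because
$$\delta\theta t_jp_{j+1}\ge\frac{\delta tq}{8\alpha}=18\alpha S=3\gamma S,\qquad q_{j+1}\le q\le\delta^2K\le\theta K.$$
Since $t_k=t$ and $q_kt_k=C_0$, we conclude that
$$\mu(C_0,t)\ge\Big(1-\frac5L\Big)\frac{C_0}{4\alpha t}\qquad\text{for }\frac{C_0}{q_{\max}}\le t\le\frac{C_0}{q_{\min}}.\tag{15}$$

**Step 3: the payment is exceeded.** Let $W=\ln(q_{\max}/q_{\min})\le L$. From $\alpha\le RL/4$,
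$$W\ge L-3\ln R-10\ln L-\ln9>\frac{4\alpha}{R-1}+5.$$
The function $\pi_1(C_0,\cdot,\mathbf b)$ is nonnegative, nondecreasing and concave, and the interval in (15) lies in $(0,b]$. Integrating (15) gives
$$\pi_1\big(C_0,(b,\mathbf b)\big)\ge\frac{C_0}{4\alpha}\Big(1-\frac5L\Big)W\ge\frac{C_0}{4\alpha}(W-5)>\frac{C_0}{R-1}.$$
This contradicts (13). ∎

## Appendix D: Proof of Theorem 4

We pay each AP its marginal contribution to a logarithmic potential (see [9] for marginal contribution rules). Let $N=3\ln(RK)$ and $\pi_i(0,\cdot)=0$. For $C>0$, define
$$v_i=\ln(1+\min\{r_i,C\}),\qquad Q=\sum_iv_i,\qquad\varepsilon=\frac{\ln(1+C)}{4KN},\qquad\pi_i=\frac CN\ln\frac{Q+\varepsilon}{Q-v_i+\varepsilon}.$$

**The rule is admissible.** Conditions (R2) and (R4) are immediate. By concavity of the logarithm,
$$\sum_i\pi_i\le\frac CN\ln\Big(1+\frac Q\varepsilon\Big)\le\frac CN\ln(1+4RKN)\le C,$$
where the last step uses $1+12x\ln x\le x^3$ for $x=RK\ge12$. This is (R1).

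The right derivative $m_i^+$ equals $C/[N(Q+\varepsilon)(1+r_i)]$ for $r_i<C$, and $0$ otherwise. For fixed $\mathbf r$, the quantity $Q+\varepsilon$ is concave in $C$ and vanishes at $C=0$. So $m_i^+$ is nondecreasing in $C$, which gives (R3). Payoffs are continuous and concave in each AP's own traffic, so a followers' NE exists by [16, Theorem 1].

**The guarantee.** Take an NE of a test market, and put $p=C/[N(Q+\varepsilon)]$. No AP carries more than $C$, so $Q=H(\mathbf r)$. By the first-order conditions, $r_i$ maximizes $p\ln(1+x)-e_ix$ on $[0,\min\{B_i,C\}]$. The planner's solution lies in these intervals and costs at most $C$. Summing over the APs gives $pQ\ge p\,\mathrm{OPT}(C)-C$, that is,
$$\mathrm{OPT}(C)\le Q+N(Q+\varepsilon).$$

If $Q\ge\varepsilon$, then $\mathrm{OPT}(C)\le(2N+1)Q$, as required. If $Q<\varepsilon$, then
$$p>\frac{2KC}{\ln(1+C)}\ge2K\sqrt{1+C},\qquad1+r_i\le\exp\varepsilon\le\sqrt{1+C}.$$
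Hence $p/(1+r_i)>e_i$, so $r_i=\min\{B_i,C\}$ for every $i$, and $Q\ge\mathrm{OPT}(C)$. ∎
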